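\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\bar}{\overline}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\jsq}{JSQ}
\DeclareMathOperator{\slq}{SLQ}

\begin{document}

\title{A Short Proof of the Equilibrium Theorem for the Service-the-Longest-Queue Among $d$ Choices Mean-Field Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) shares a pool of measurement devices among many queues of entanglement requests. Under the $\slq(d)$ policy, a free device inspects $d$ random queues, serves the longest, and backs off if all are empty. Yau, Vasantam, and Vardoyan proved that, for a homogeneous system with a positive back-off rate and load below one, the mean-field equations of this policy have exactly one equilibrium state with finite average queue size, and that it is given by a first-order recursion. We give a shorter, self-contained proof under the same hypotheses. The equilibrium equations for the servers and for the queues say together that a single sequence is constant. A finite average queue size forces the constant to be zero. The first term of the sequence then gives the fraction of busy servers, and the remaining terms give the recursion.
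\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed quantum applications consume entanglement, and the hardware that produces it is scarce. An Entanglement Generation Switch (EGS) lets many pairs of nodes take turns using a few devices \cite{GVW23,GVV24}, so it needs a rule for deciding whose turn comes next. Yau, Vasantam, and Vardoyan \cite{YVV25} proposed the Service-the-Longest-Queue among $d$ choices policy, $\slq(d)$, and studied it through a system of mean-field equations (MFEs).

Their main result \cite[Theorem~2]{YVV25} concerns a homogeneous system with positive rates and load below one. It says that the MFEs have a unique equilibrium state with finite average queue size, and it identifies that state. Their predictions for queue sizes and response times are computed from it.

The MFEs consist of one equation for each queue size and one for the servers. The two kinds look different, and they are coupled because the rate of sampling depends on how many servers are busy. The proof in \cite{YVV25} therefore finds the unknowns in stages. We observe that the server equation has the same form as the others if the servers are regarded as position zero of the queues. All unknowns can then be found at once. Our contributions are as follows:
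\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item We prove \cite[Theorem~2]{YVV25} in full, for every $d\ge1$, all positive rates, and every load below one. The proof consists of two subtractions, one limit, and one inequality, and it uses no outside result.
\item The argument is an equivalence, so it gives existence and uniqueness together. It also shows that no equilibrium state has finite average queue size when the load is one or more.
\end{itemize}
The theorem is due to \cite{YVV25}, and several ingredients of our proof are older still. They are credited in Section~\ref{sec:background}. Section~\ref{sec:model} contains the model and the proof, Section~\ref{sec:numerical} gives a numerical example, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:background}

We first recall the device and the classical policy on which $\slq(d)$ is modeled. We then compare our proof with the closest earlier arguments.

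\subsection{The Entanglement Generation Switch}
An EGS holds a pool of resources, such as Bell state analyzers, and an optical switch that can connect a pair of nodes to any one of them. It needs no quantum memory. The pool has been managed by adjusting request rates \cite{GVW23} and by blocking requests that find it fully occupied \cite{GVV24}. In \cite{YVV25}, requests instead wait at the nodes until the switch asks for them.

\subsection{The Classical $d$-Choices Policy}
Under $\jsq(d)$, an arriving job joins the shortest of $d$ randomly chosen queues. The mean-field analysis of this policy is due to Vvedenskaya, Dobrushin, and Karpelevich \cite{VDK96} and to Mitzenmacher \cite{Mit01}. In \cite{Mit01}, the fixed point with finite mean is identified by summing the equations to find its first coordinate, after which the others follow by induction.

\subsection{Related Work}
The only previous proof of the full theorem that we know is the one in \cite{YVV25}. It has four stages:
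\begin{enumerate}[noitemsep,topsep=0pt,leftmargin=*]
\item A telescoping sum and a limit give the fraction of nonempty queues.
\item Substitution into the server equation gives the fraction of busy servers.
\item The remaining equations are solved as a second-order recursion, which is reduced to first order one level at a time.
\item Another induction compares the solution with the equilibrium for $d=1$, to show that its mean is finite.
\end{enumerate}
We keep the limit from the first stage and the elementary inequality behind the fourth. The first three stages become a single step, and neither the second-order recursion nor the comparison system appears. The check that the resulting state solves the equilibrium equations, left implicit in \cite{YVV25}, is part of the same step.

Alanyali and Dashouk \cite{AD08} had earlier analyzed a single server that samples $d$ queues at a constant rate. Their equations have no server variable. They obtain the recursion \eqref{eq:recursion} below, with their load in place of $\rho$, together with the geometric bound that we use for summability. They check the equilibrium by substitution. Uniqueness follows in their work from a stronger result, the convergence of all trajectories with finite initial mean, which they prove by monotonicity \cite[Lemmas~3.1 and~3.2]{AD08}.

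For a constant sampling rate, our quantities $J_i$ with $i\ge1$ occur in \cite{AD08} as the drifts of tail sums, and the corresponding balance of rates is used in the proof of their Theorem~3.2. Dieker and Suk \cite{DS13} also work with these tail sums. What we add is the term $J_0$, which makes the server equation a member of the same family, and the short proof that results for the coupled system.

\section{Model and Mean-field Analysis}\label{sec:model}

This section fixes the notation, recalls the MFEs, and proves the equilibrium theorem.

\subsection{Model and Assumptions}
The model is that of \cite{YVV25}. There are $m$ servers (the resources of the EGS) and $n$ flows (node-pairs), and $r=m/n$. Each flow has its own queue, fed by an independent Poisson stream of rate $\lambda$. Service times are exponential with rate $\mu$, and a flow may use several servers at once.

A server that finishes a job samples $d$ queues uniformly with replacement and removes a job from the longest. If all $d$ are empty, it waits for an exponential time with rate $\gamma$ and tries again. Throughout, $\lambda,\mu,\gamma,r>0$ and $d\ge1$ is an integer. The \emph{load} is $\lambda/(r\mu)$. We write $\bar{u}=1-u$ and $\bar{u}^d=(1-u)^d$.

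\subsection{Mean-field Equations}
Let $x_i$ stand for the fraction of queues with at least $i$ waiting jobs, so that $x_0=1$, and let $y$ stand for the fraction of busy servers. The MFEs of \cite{YVV25} are the flow equations
\begin{equation}\label{eq:flow}
\dot x_i=\lambda(x_{i-1}-x_i)-r(\gamma\bar{y}+\mu y)(\bar{x}_{i+1}^d-\bar{x}_i^d)
\end{equation}
for $i\ge1$, and the server equation
\begin{equation}\label{eq:server}
\dot y=\gamma\bar{y}(1-\bar{x}_1^d)-\mu y\,\bar{x}_1^d .
\end{equation}
We take these equations as the definition of the mean-field model. Their interpretation as a limit for $n\to\infty$ is explained, without a formal proof, in \cite[Theorem~1]{YVV25}. That interpretation is neither used nor proved here.

\subsection{Equilibrium State of the Mean-Field}
A \emph{state} is a pair $(\pi,\ee)$ with $\ee\in[0,1]$, $\pi_0=1$, and $\pi_i\in[0,1]$ for all $i\ge1$. It is an \emph{equilibrium state} if the right-hand sides of \eqref{eq:flow} and \eqref{eq:server} vanish at $(x,y)=(\pi,\ee)$. It is \emph{summable} if its average queue size $\sum_{i\ge1}\pi_i$ is finite.

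\begin{thm}[{Yau, Vasantam, and Vardoyan \cite[Theorem~2]{YVV25}}]\label{thm:main}
If $\lambda<r\mu$, then there is exactly one summable equilibrium state. It is given by $\ee=\lambda/(r\mu)$, $\pi_0=1$, and
\begin{equation}\label{eq:recursion}
\pi_{i+1}=1-(1-\rho\,\pi_i)^{1/d},\qquad i\ge0,
\end{equation}
where $\rho=\dfrac{\lambda}{r(\gamma\bar{\ee}+\mu\ee)}$.
\end{thm}

\begin{proof}
The function $g(u)=1-\bar{u}^d$ is a continuous increasing bijection of $[0,1]$ with $g(u)\ge u$. For any state $(\pi,\ee)$, put $c=r(\gamma\bar{\ee}+\mu\ee)>0$ and
\[
J_0=\lambda-r\mu\ee,\qquad J_i=\lambda\pi_{i-1}-c\,g(\pi_i)\quad(i\ge1).
\]
Subtracting consecutive terms gives
\begin{align*}
J_0-J_1&=c\,g(\pi_1)-r\mu\ee=r\big[\gamma\bar{\ee}(1-\bar{\pi}_1^d)-\mu\ee\,\bar{\pi}_1^d\big],\\
J_i-J_{i+1}&=\lambda(\pi_{i-1}-\pi_i)-c\,(\bar{\pi}_{i+1}^d-\bar{\pi}_i^d)\quad(i\ge1).
\end{align*}
The first line is $r$ times the right-hand side of \eqref{eq:server}, and the second is the right-hand side of \eqref{eq:flow}. So a state is an equilibrium exactly when $J_0=J_1=J_2=\cdots$.

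For a summable state, $\pi_i\to0$ and hence $J_i\to0$. Such a state is therefore an equilibrium if and only if every $J_i$ is zero, that is, if and only if
\begin{equation}\label{eq:balance}
\ee=\frac{\lambda}{r\mu}\quad\text{and}\quad g(\pi_{i+1})=\rho\,\pi_i\quad(i\ge0),
\end{equation}
where $\rho=\lambda/c$.

As $\lambda<r\mu$, this $\ee$ lies in $(0,1)$. It gives $c=\lambda+r\gamma\bar{\ee}>\lambda$, so $\rho<1$. Since $g$ is a bijection of $[0,1]$ and $\pi_0=1$, exactly one state satisfies \eqref{eq:balance}, and inverting $g$ gives \eqref{eq:recursion}. This state is summable because $\pi_{i+1}\le g(\pi_{i+1})=\rho\,\pi_i$.
\end{proof}

The last inequality also shows that $\pi$ is decreasing, as the tail of a queue size distribution should be, and that $\pi_i\le\rho^i$.

\begin{remark}
The terms $J_i$ have a simple meaning, although the proof does not need it. Number the waiting jobs of each queue $1,2,\dots$ from the front, and give position $0$ to the jobs in service. Then $J_i$ is the net rate, per queue, at which the number of jobs in positions $i$ and beyond grows. Indeed, $c$ is the sampling rate per queue, and $g(\pi_i)$ is the probability that a sample contains a queue of size at least $i$. The back-off rate is absent from $J_0$ because sampling moves jobs within the system and never removes them from it.
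\end{remark}

The same computation shows that the hypothesis on the load cannot be relaxed, in agreement with the stability condition noted in \cite{YVV25}.

\begin{cor}\label{cor:sharp}
If $\lambda\ge r\mu$, then there is no summable equilibrium state.
\end{cor}

\begin{proof}
We derived \eqref{eq:balance} without any assumption on the load, so a summable equilibrium state would satisfy it. As $\ee\le1$, this forces $\lambda=r\mu$ and $\ee=1$, and hence $\rho=1$. Then $g(\pi_{i+1})=\pi_i$ and $\pi_0=1$ give $\pi_i=1$ for all $i$, which is not summable.
\end{proof}

\begin{remark}
Summability cannot be dropped from Theorem~\ref{thm:main} either. At the state with $\ee=1$ and $\pi_i=1$ for all $i$, every $J_i$ equals $\lambda-r\mu$. This state is thus an equilibrium at every load.
\end{remark}

\section{Numerical Example}\label{sec:numerical}

For illustration, take the default parameters of \cite{YVV25}: $\mu=\gamma=1$, $r=0.05$, and load $0.9$. Then $\lambda=0.045$. The equation $J_0=0$ gives $\ee=0.9$ for every $d$, so $c=0.05$ and $\rho=0.9$. Table~\ref{tab:values} lists the first values of \eqref{eq:recursion}. The row $d=1$ is the bound $\rho^i$, and the other rows show how additional choices shorten the queues while the fraction of busy servers stays fixed.

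\begin{table}[ht]
\centering
\caption{Values of \eqref{eq:recursion} for $\rho=0.9$, to three decimals}
\label{tab:values}
\begin{tabular}{c|cccc}
$d$ & $\pi_1$ & $\pi_2$ & $\pi_3$ & $\pi_4$\\ \hline
1 & 0.900 & 0.810 & 0.729 & 0.656\\
2 & 0.684 & 0.380 & 0.189 & 0.089\\
3 & 0.536 & 0.197 & 0.063 & 0.019
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that the homogeneous $\slq(d)$ mean-field equations, with positive rates and load below one, have a unique summable equilibrium state. Once the jobs in service are counted as position zero, the equilibrium equations say that one sequence is constant, and the theorem follows by evaluating that constant at infinity.

Our argument concerns equilibrium states only. It does not settle the two further questions raised in \cite{YVV25}: whether the mean-field is globally stable, and whether the stationary distributions of the finite systems converge to its equilibrium.

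\end{document}
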